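# The Tracking Capacity Required for Episode-Level Online Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal risk control (OCRC) calibrates prediction sets from feedback on past losses. Suppose that feedback is delayed and only $K$ pending predictions can be tracked at once. Wang and Simeone showed that the average per-round risk can then be controlled for every $K\ge1$, and that a logarithmic capacity recovers the rate of unlimited tracking. Many applications, however, require an entire episode of $n$ predictions to be free of errors. We determine the minimax risk gap for this requirement up to one logarithmic factor, jointly in the capacity, delay, episode length, horizon and target level. Let $N=\min\{n,d_{\max}+1\}$, where $d_{\max}$ is the maximum delay, let $M$ be the effective horizon, and let $K\le 3N/4$. The gap of an efficient predictor can vanish if and only if $K\gg\max\{\sqrt N,N/\ln M\}$. For $\ln M\ll K$, it decays in $M$ with exponent $K/(2(N-K))$ below half capacity and with exponent $1/2$ above it. For longer horizons it stalls at a floor, which is about $e^{-K^2/(2N)}$ when $K\ll N$. An explicit policy based on discrete Chebyshev polynomials attains the bound for arbitrary data and delays, and the converse covers all adaptive tracking policies. For general losses on short episodes, the floor is governed by the best polynomial approximation of degree $K$.

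## I. Introduction

### A. Context and Motivation

Predictions are often used in groups. A planned trajectory is certified safe only if every forecast along it is correct, and a generated answer is factual only if each of its claims is. The relevant risk is then the fraction of *episodes* that contain at least one error [4]–[6].

Online conformal risk control (OCRC) [2], [3] drives the long-run loss to a target $\alpha$ on any data sequence by adjusting a threshold. With complete feedback it handles episodes directly, by treating each one as a single data point.

Wang and Simeone [1] asked what happens when feedback is delayed by up to $d_{\max}$ rounds and at most $K$ pending rounds can be tracked. For the average per-round loss over $T$ rounds, they obtained a risk gap of order $(d_{\max}/T)^{K/(K+1)}$. One slot therefore gives a vanishing gap, and about $\ln(T/d_{\max})$ slots give the rate of unlimited tracking.

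These conclusions rest on linearity, since one randomly tracked round gives an unbiased estimate of an average. The episode risk also depends on how errors cluster. A per-round error rate $q$ is compatible with any episode risk between $q$ and $\min\{1,nq\}$. Moreover, when all delays equal $d_{\max}$, the predictor sees at most $K$ of any $d_{\max}+1$ consecutive rounds. This paper determines how much capacity is needed in this situation.

### B. Related Work

*1) Conformal Prediction with Limited Feedback:* Delayed and intermittent feedback are studied in [7] and [8], and finite tracking capacity in [1], all for per-round risk. The joint guarantees of [4]–[6] use fully labeled calibration episodes. The methods of [9], [10] retrieve labels sequentially until a threshold or an error pattern is determined. In our setting, rounds must be selected before their outcomes are known, and the others are lost.

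*2) Capacity-Constrained Online Learning:* The tracking model was introduced in [11] and developed in [12], [13], for losses that add over rounds. We borrow the use of a random representative per block from [11], and the interleaving of copies to absorb delay from [14].

*3) Population Recovery and Approximate Inclusion–Exclusion:* Two static problems are closest to ours. In lossy population recovery [15], [16], one estimates the probability of the all-zero string from $M$ samples whose bits are each retained independently with probability $p$. Polyanskiy, Suresh and Wu [17] showed that, for long strings, the optimal error is $M^{-\min\{1,p/(1-p)\}/2}$ up to logarithmic factors; see also [18], [19]. The transition at one half is their discovery, and we follow these works in pairing a linear estimator with a two-point lower bound. Independent erasures occasionally reveal a whole string, so they produce no error floor. A hard capacity does produce one.

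Approximate inclusion–exclusion [20] asks how well exact $K$-wise marginals determine the probability of a union of $N$ events. The error is $e^{-\Theta(K^2/N)}$ for $K\gtrsim\sqrt N$ [21], [22]. A lower bound by a binomial tail is given in [23]. The trade-off between degree and coefficient size, which governs sampling noise, is known up to constant or logarithmic factors *in the exponent* [23], [24]. Discrete Chebyshev polynomials were applied to a related moment problem in [25].

Overall, these results describe limiting cases of a static estimation problem. We determine the error itself up to a logarithmic factor, in one formula covering all regimes, and we do so for online control with adaptive tracking.

### C. Main Contributions

- **Minimax risk gap:** Theorem 1 identifies the optimal gap, relative to $\alpha$, with an explicit finite sum $\Phi$, up to a factor $\ln(e/\Phi)$. All constants are universal.

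- **Episode-level OCRC:** We give a policy that attains this gap for arbitrary data and delays, with a regret of the same order.

- **Scaling laws:** Corollary 1 gives the following regimes for $K\le3N/4$. Here $M$ is of order $\alpha T/\max\{n,d_{\max}+1\}$.

| Condition | Minimax gap relative to $\alpha$ |
|---|---|
| $K=O(\sqrt N)$ or $K\ln M=O(N)$ | bounded away from $0$ |
| $K\le N/2$ and $N/K\ll\ln M\ll K$ | $M^{-(1+o(1))K/(2(N-K))}$ |
| $K\ge(\frac12+\delta)N$ and $\ln M\le c_\delta N$ | $\Theta_\delta(M^{-1/2})$ |
| $\sqrt N\ll K\ll N$, in the limit $M\to\infty$ | $e^{-(1+o(1))K^2/(2N)}$ |

- **General episode losses:** Theorem 2 shows that, for any monotone loss on episodes of at most $d_{\max}+1$ rounds, tracking capacity plays the role of polynomial degree.

### D. Organization

Sec. II formulates the problem, and Sec. III reviews discrete Chebyshev polynomials. Sec. IV presents the policy. Secs. V and VI state the results, and Sec. VII concludes. Proofs are in the appendices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

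## II. Problem Formulation

### A. Setting

We use the protocol of [1]. At round $t=1,\dots,T$, the predictor sees an input $X_t$, selects a threshold $r_t$, and outputs the set $\{y:S_t(X_t,y)\le r_t\}$. The score $S_t$ takes values in $[0,B]$. Let $L_t(r)$ be the loss that threshold $r$ would incur on the true label $Y_t$.

**Assumption 1.** Each $L_t:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ for $r<0$, and equals $0$ for $r\ge B$.

The main example is the miscoverage loss $L_t(r)=\mathbf 1\{S_t(X_t,Y_t)>r\}$.

The predictor maintains a tracking set of at most $K$ rounds. After predicting, it may evict tracked rounds, and may then admit round $t$ if there is room. The loss $L_t(r_t)$ is revealed at the end of round $t+d_t$ if round $t$ is still tracked, and its slot is then released. Otherwise the feedback is lost.

**Assumption 2.** The data and the delays $d_t\in\{0,\dots,d_{\max}\}$ are arbitrary and fixed in advance. The predictor knows $d_{\max}$ and $T$.

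### B. Episode Model

The rounds form consecutive episodes $\mathcal T_1,\mathcal T_2,\dots$ of $n$ rounds each. The loss of episode $i$, and its loss under a fixed threshold $u$, are
$$\Lambda_i=\max_{t\in\mathcal T_i}L_t(r_t),\qquad \Lambda_i(u)=\max_{t\in\mathcal T_i}L_t(u).\tag{1}$$
For miscoverage, $\Lambda_i$ indicates that some set in the episode misses its label.

We group episodes into *blocks* of $\ell=n\max\{1,\lfloor(d_{\max}+1)/n\rfloor\}$ rounds. Thus $\ell$ is within a factor two of $\max\{n,d_{\max}+1\}$, and $2\ell>d_{\max}$. We take $T=m\ell$ for an integer $m$ and define
$$N=\min\{n,d_{\max}+1\},\qquad M=\alpha m.\tag{2}$$
Throughout, $0<\alpha\le1/2$, $M\ge1$ and $1\le K<N$.

### C. Design Goal

We measure reliability by the realized risk gap
$$\mathrm{RiskGap}=\mathbb E\Big|\frac nT\sum_i\Lambda_i-\alpha\Big|,\tag{3}$$
where the expectation is over the randomness of the policy. This upper bounds the criterion of [1], which places the absolute value outside the expectation.

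A gap criterion alone can be met without feedback, by using empty sets in a fraction $\alpha$ of the episodes and full sets elsewhere. We exclude such policies through regret. The function $\rho_i(r)=\int_0^r(\alpha-\Lambda_i(u))\,du$ is convex. For miscoverage it is, up to an additive constant, the usual pinball loss at the largest true-label score of the episode. Define
$$\mathrm{Reg}=\frac1B\max_{u\in[0,B]}\mathbb E\Big[\frac nT\sum_i\Big(\max_{t\in\mathcal T_i}\rho_i(r_t)-\rho_i(u)\Big)\Big].\tag{4}$$
With one threshold per episode, this is the ordinary average regret. The inner maximum charges a policy that abstains on part of an episode. Always returning the full set gives $\mathrm{Reg}\le\alpha$, so $\alpha$ is the natural scale of both criteria. The minimax value is
$$\mathsf G=\frac1\alpha\,\inf_{\text{policies}}\ \sup_{\text{data, delays}}\ \max\{\mathrm{RiskGap},\mathrm{Reg}\}.\tag{5}$$

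## III. Background: Discrete Chebyshev Polynomials

For integers $0\le j\le R$, let
$$Q_j(x;R)=\sum_{l=0}^j(-1)^l\binom jl\binom{j+l}l\frac{\binom xl}{\binom Rl},\qquad w_j(R)=\frac{(2j+1)\,R!^2}{(R-j)!\,(R+j+1)!},\tag{6}$$
and set $w_j(R)=0$ for $j>R$. The $Q_j$ are the Hahn polynomials with both parameters zero [26, Sec. 9.5]. They satisfy $Q_j(0;R)=1$ and
$$\sum_{x=0}^RQ_j(x;R)Q_{j'}(x;R)=\frac{\mathbf 1\{j=j'\}}{w_j(R)}.\tag{7}$$
For $x\in\{0,\dots,R\}$, they also satisfy
$$xQ_j=A_j^+(Q_j-Q_{j+1})+A_j^-(Q_j-Q_{j-1}),\qquad A_j^+=\frac{(j+1)(R-j)}{2(2j+1)},\quad A_j^-=\frac{j(R+j+1)}{2(2j+1)}.\tag{8}$$
Direct computation gives
$$w_jA_j^+=w_{j+1}A_{j+1}^-,\qquad A_j^++A_j^-=\frac R2,\qquad 2(j+1)A_j^+-2jA_j^-=R-j(j+1).\tag{9}$$
The weights $w_j(R)$ form a probability distribution in $j$, whose tails telescope:
$$H_k(R):=\sum_{j\ge k}w_j(R)=\prod_{l=0}^{k-1}\frac{R-l}{R+l+1}=e^{-a_R(k)},\qquad a_R(k)=\sum_{l=0}^{k-1}2\operatorname{artanh}\frac{2l+1}{2R+1}\ge\frac{2k^2}{2R+1}.\tag{10}$$
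For $k>R$ we have $H_k(R)=0$ and set $a_R(k)=\infty$.

Suppose that $J$ of $N$ items are marked, and let $I$ be the number of marked items in a uniformly random subset of size $R$. Let $P_R$ be the linear map that sends the law of $J$ to the law of $I$. For a sequence $\varphi=(\varphi_j)_{j\ge0}$, define a signed measure on $\{0,\dots,R\}$ by
$$\Delta_R^\varphi(x)=\sum_{j=0}^R\varphi_j\,w_j(R)\,Q_j(x;R).\tag{11}$$
The following classical property says that subsampling is diagonal in this basis.

**Lemma 1.** For $0\le j\le R\le N$, we have $\mathbb E[Q_j(I;R)\mid J]=Q_j(J;N)$. Consequently, $P_R\Delta^\varphi_N=\Delta^\varphi_R$.

*Proof:* See Appendix A.

## IV. Episode-Level OCRC

We now describe the policy, which we call episode-level OCRC (E-OCRC). It is tuned through the quantity
$$\boxed{\ \Phi^2=\sum_{j=0}^N\frac{w_j(N)^2}{w_j(N)+M\,w_j(K)}\ }\tag{12}$$
By the Cauchy–Schwarz inequality, $1/(1+M)\le\Phi^2\le1$.

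### A. Tracking Policy

Divide the rounds of each episode into $N$ classes according to their position modulo $N$. At the start of block $b$, draw $\xi_b\sim\mathrm{Bernoulli}(1/3)$. If $\xi_b=0$, evict and admit nothing during the block. If $\xi_b=1$, start an *audit*:

1. Evict all tracked rounds.
2. Draw an episode of the block and a set $\mathcal S_b$ of $K$ classes, independently and uniformly.
3. Admit every round of that episode whose class is in $\mathcal S_b$.

Each selected class needs only one slot. If $n\le d_{\max}+1$, a class is a single round. Otherwise, its rounds are $d_{\max}+1$ apart, so each is released before the next begins.

The audit is used only if $\xi_{b+1}=\xi_{b+2}=0$. Since $2\ell>d_{\max}$, all of its feedback has then arrived by the end of block $b+2$. The predictor thus learns $Z_c$, the largest loss in class $c$, for every $c\in\mathcal S_b$. The episode loss is the maximum of $Z_c$ over all $N$ classes.

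### B. Threshold Update

To extrapolate from $K$ classes to $N$, define on $\{0,\dots,K\}$
$$h(x)=\sum_{j=0}^K\frac{M\,w_j(N)\,w_j(K)}{w_j(N)+M\,w_j(K)}\,\big(1-Q_j(x;K)\big).\tag{13}$$

**Lemma 2.** We have $h(0)=0$ and $\max_x|h(x)|\le W:=\Phi\sqrt{2M}$. For a subset of size $K$ and every $J\ge1$, we have $|\mathbb E[h(I)\mid J]-1|\le\sqrt2\,\Phi$.

*Proof:* See Appendix A.

E-OCRC uses one threshold $\theta_b$ throughout block $b$, with $\theta_1=\theta_2=\theta_3=0$. If $\theta_b<0$, the loss is known and we set $\hat\Lambda_b=1$. Otherwise, we set
$$\hat\Lambda_b=\frac{27}4\,\xi_b(1-\xi_{b+1})(1-\xi_{b+2})\int_0^1h\big(|\{c\in\mathcal S_b:Z_c>v\}|\big)\,dv.\tag{14}$$
For miscoverage, the integral is $h$ evaluated at the number of audited classes that contain an error. At the end of block $b+2$, the policy sets
$$\theta_{b+3}=\theta_b+\eta(\hat\Lambda_b-\alpha),\qquad\eta=\frac B{M\Phi}.\tag{15}$$
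In the uninformative case $\Phi>1/10$, E-OCRC simply uses the constant threshold $B$.

## V. Theoretical Results for the Episode Risk

### A. Risk Guarantee and Converse

**Theorem 1 (Minimax episode-level risk gap).** Let Assumptions 1 and 2 hold.

**(a)** For every sequence of data and delays, E-OCRC satisfies
$$\mathrm{RiskGap}\le200\,\alpha\Phi\qquad\text{and}\qquad\mathrm{Reg}\le200\,\alpha\Phi.$$

**(b)** Let $K\le3N/4$. For every policy with $\mathrm{Reg}\le\alpha/32$ on all sequences, there is a sequence on which
$$\mathrm{RiskGap}\gtrsim\alpha\max\Big\{\frac\Phi{\ln(e/\Phi)},\ \frac1{\sqrt M}\Big\}.$$
This holds for the miscoverage loss with all delays equal to $d_{\max}$, even if feedback reveals the label itself.

In particular, for $K\le3N/4$,
$$\frac\Phi{\ln(e/\Phi)}\lesssim\mathsf G\lesssim\Phi.\tag{16}$$

*Proof:* See Appendices B and C.

The converse asks only that the regret be a fixed fraction of its trivial value. Tolerating a regret much larger than that of E-OCRC, up to this level, therefore does not reduce the gap by more than the logarithmic factor.

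By averaging, part (a) also holds for random delays that are independent of the policy's randomness. Constant delays are a special case, so (16) is also the worst-case value over delay distributions.

### B. Scaling Law

**Corollary 1.** Let $K\le3N/4$.

**(a)** We have
$$1+\ln\frac1\Phi\asymp1+\frac KN\min\{K,\ln M\}.$$
Hence $\mathsf G\to0$ if and only if $K/\sqrt N\to\infty$ and $K\ln M/N\to\infty$.

**(b)** If $K\ln M/N\to\infty$ and $\ln M=o(K)$, then
$$\mathsf G=M^{-(1+o(1))\gamma},\qquad\gamma=\frac12\min\Big\{1,\frac K{N-K}\Big\}.$$

**(c)** For every $\delta>0$ there is $c_\delta>0$ such that $\mathsf G=\Theta_\delta(M^{-1/2})$ whenever $K\ge(\frac12+\delta)N$ and $\ln M\le c_\delta N$.

**(d)** As $M\to\infty$, $\Phi^2$ decreases to
$$H_{K+1}(N)=\binom{2N}{N+K+1}\Big/\binom{2N}N>0.$$
For $\sqrt N\ll K\ll N$, both the lower and upper limits of $\mathsf G$ as $M\to\infty$ equal $e^{-(1+o(1))K^2/(2N)}$.

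*Proof:* See Appendix D.

The logarithmic capacity that suffices for per-round risk is thus far from enough here. If the horizon is polynomial in $N$, a vanishing gap requires $K\gg N/\ln N$. For fixed $K$ and $N$, the gap does not vanish at any horizon. The floor also applies to the weaker criterion of [1], as shown at the end of Appendix C.

The regimes can be read from (12). Under $w(R)$, the variable $j^2$ is roughly exponential with mean $R$. The sum (12) is a truncated second moment for importance sampling from $w(K)$ to $w(N)$. For exponential laws, that moment is finite exactly when $2K>N$. The terms with $j>K$ cannot be observed at all, and they form the floor.

## VI. Theoretical Results for General Episode Losses

Consider miscoverage losses, and replace the maximum in (1) by a nondecreasing function $f:\{0,1\}^n\to[0,1]$ with $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. Let $E_K(f)$ be the least uniform error of a real polynomial of degree at most $K$ approximating $f$ on $\{0,1\}^n$. The next result transfers the known duality between this error and $K$-wise indistinguishability [28] to online control.

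**Theorem 2.** Let $K<n\le d_{\max}+1$ and $\alpha\le1/4$, and consider policies that use one threshold per episode.

**(a)** Some policy has $\max\{\mathrm{RiskGap},\mathrm{Reg}\}\le E_K(f)+O_f(m^{-1/2})$ on every sequence.

**(b)** For every $T$, every policy with $\mathrm{Reg}\le\alpha/32$ on all sequences has $\mathrm{RiskGap}\ge\alpha E_K(f)/8$ on some sequence.

*Proof:* See Appendix E.

The average loss has degree one, which agrees with the sufficiency of one slot in [1]. If an episode fails only when it has more than $k<n/2$ errors, then the least $K$ with $E_K(f)\le1/3$ is of order $\sqrt{n(k+1)}$ [27]. Tolerating errors therefore *increases* the required capacity.

## VII. Conclusion

We have characterized the tracking capacity needed to control the fraction of episodes that contain an error. Control becomes possible at about $\max\{\sqrt N,N/\ln M\}$ slots, the convergence exponent grows until half capacity, and a hard capacity always leaves a floor.

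The bounds differ by a factor $\ln(e/\Phi)$ in general. The converse is proved for $K\le3N/4$ and for the efficiency criterion (4), and constants have not been optimized. Open problems include removing the logarithm and finding the optimal gap for each individual delay distribution.

## Appendix A: Proofs of Lemmas 1 and 2

All inner products and norms are taken with respect to counting measure.

### A. Proof of Lemma 1

Counting marked $l$-subsets gives $\mathbb E\big[\binom Il\mid J\big]/\binom Rl=\binom Jl/\binom Nl$ for $l\le R$. Substituting in (6) proves the first claim. By this claim and (7), for $j\le R$,
$$\langle P_R\Delta^\varphi_N,Q_j(\cdot;R)\rangle=\langle\Delta^\varphi_N,Q_j(\cdot;N)\rangle=\varphi_j=\langle\Delta^\varphi_R,Q_j(\cdot;R)\rangle.$$
The $Q_j(\cdot;R)$ form a basis, so the second claim follows. ∎

### B. Proof of Lemma 2

Let $c_j$ be the coefficient in (13), with $c_j=0$ for $j>K$. Put $g=\sum_{j\le K}c_jQ_j(\cdot;K)$ and $q=\sum_{j\le K}c_jQ_j(\cdot;N)$. Then $h=g(0)-g$ and $q(0)=g(0)$. Lemma 1 gives $\mathbb E[g(I)\mid J]=q(J)$.

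Since $Q_j(0;N)=1$, the indicator $\delta_0$ of zero equals $\sum_jw_j(N)Q_j(\cdot;N)$. By (7),
$$\|q-\delta_0\|_2^2+\frac{\|g\|_2^2}M=\sum_{j\le N}\frac{(c_j-w_j(N))^2}{w_j(N)}+\sum_{j\le K}\frac{c_j^2}{Mw_j(K)}=\Phi^2.$$
For $x\ge1$, it follows that $|h(x)|\le|g(0)|+|g(x)|\le\sqrt2\|g\|_2\le W$. For $J\ge1$,
$$|\mathbb E[h(I)\mid J]-1|\le|q(0)-1|+|q(J)|\le\sqrt2\,\|q-\delta_0\|_2\le\sqrt2\,\Phi.\qquad∎$$

## Appendix B: Proof of Theorem 1(a)

If $\Phi>1/10$, the threshold $B$ has $\mathrm{RiskGap}=\alpha$ and $\mathrm{Reg}\le\alpha$, which suffices. Assume $\Phi\le1/10$. For the analysis, append two virtual blocks in which coins are drawn and pending feedback arrives, so that $\hat\Lambda_b$ is defined for all $b\le m$. Note that $1\le W\le\sqrt2M\Phi$.

### A. Moments of the Estimate

Let $\bar\Lambda_b$ be the average episode loss in block $b$, and let $\mathcal F_b$ be generated by the draws of blocks $1,\dots,b-1$. Then $\theta_b$ and $\bar\Lambda_b$ are $\mathcal F_b$-measurable, and $\hat\Lambda_b$ is $\mathcal F_{b+3}$-measurable.

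The product of coins in (14) has mean $4/27$. It is independent of $\mathcal F_b$ and of the choice of episode and classes. In episode $i$, some class has $Z_c>v$ exactly when $v<\Lambda_i$. Applying Lemma 2 for each $v$ gives
$$\big|\mathbb E[\hat\Lambda_b\mid\mathcal F_b]-\bar\Lambda_b\big|\le\sqrt2\,\Phi\bar\Lambda_b,\qquad\mathbb E[\hat\Lambda_b^2\mid\mathcal F_b]\le7W^2\bar\Lambda_b,\qquad|\hat\Lambda_b|\le7W.\tag{17}$$
When $\theta_b\notin[0,B)$, we have $\hat\Lambda_b=\bar\Lambda_b\in\{0,1\}$, so (17) holds in that case too.

### B. Bounding the Risk Gap

A step of (15) has size at most $8\eta W$. It moves up if $\theta_b<0$ and down if $\theta_b\ge B$. By induction, all thresholds lie in $[-8\eta W,B+8\eta W]$. Telescoping along each residue of $b$ modulo 3 gives
$$\Big|\sum_b(\hat\Lambda_b-\alpha)\Big|\le3\Big(\frac B\eta+8W\Big)\le37M\Phi.$$

Put $X=\mathbb E\sum_b\bar\Lambda_b$ and $G=m\cdot\mathrm{RiskGap}$, so that $X\le M+G$. Along each residue, the variables $\hat\Lambda_b-\mathbb E[\hat\Lambda_b\mid\mathcal F_b]$ are martingale differences. By (17) and Cauchy–Schwarz, their sum over all $b$ has expected absolute value at most $\sqrt{21W^2X}\le3.25\,\Phi(M+X)$. Adding the bias in (17),
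$$G\le37M\Phi+3.25\,\Phi(M+X)+\sqrt2\,\Phi X\le46M\Phi+5\Phi G.$$
Hence $G\le92M\Phi$. This gives $\mathrm{RiskGap}\le92\,\alpha\Phi$ and $X\le11M$.

### C. Bounding the Regret

Fix $u\in[0,B]$, and let $\bar\rho_b$ be the average of $\rho_i$ over block $b$. By convexity,
$$\bar\rho_b(\theta_b)-\bar\rho_b(u)\le(\alpha-\hat\Lambda_b)(\theta_b-u)+(\hat\Lambda_b-\bar\Lambda_b)(\theta_b-u).$$
The last term vanishes unless $\theta_b\in[0,B)$. By (17), its expected sum is at most $\sqrt2B\Phi X\le16BM\Phi$.

For the first term, expand $(\theta_{b+3}-u)^2$ using (15) and telescope. Its expected sum is at most
$$\frac{3B^2}{2\eta}+\frac\eta2\,\mathbb E\sum_b(\hat\Lambda_b-\alpha)^2\le\frac{3B^2}{2\eta}+\frac\eta2\big(14W^2X+2\alpha M\big)\le157BM\Phi.$$
Dividing by $Bm$ gives $\mathrm{Reg}\le173\,\alpha\Phi$. ∎

## Appendix C: Proof of Theorem 1(b)

We first reduce $\Phi$ to a single cutoff degree. We then construct two laws for the number of errors in an episode, and embed them in the online problem.

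### A. Reduction to a Single Degree

For $0\le k\le N$, define
$$\Psi_k^2=\frac{H_k(N)^2}{H_k(N)+MH_k(K)},\qquad\Psi=\max_k\Psi_k,\qquad L=\ln\frac e{\Psi^2}.$$

**Lemma 3.** We have $\Psi\le\Phi\le\Psi\sqrt L$ and $L\asymp\ln(e/\Phi)$. Moreover, some $k\in\{1,\dots,K+1\}$ satisfies
$$\frac{\Psi_k}{\sqrt{1+k^2/N}}\gtrsim\frac\Phi{\ln(e/\Phi)}.\tag{18}$$

*Proof:* Cauchy–Schwarz on the terms $j\ge k$ of (12) gives $\Psi_k\le\Phi$.

The ratio $w_{j+1}(R)/w_j(R)=\frac{(2j+3)(R-j)}{(2j+1)(R+j+2)}$ increases with $R$. So $w_j(K)/w_j(N)$ is nonincreasing in $j$, and it is therefore at least $H_j(K)/H_j(N)$. The $j$th term of (12) is then at most $w_j(N)\min\{1,\Psi^2/H_j(N)\}$. Since $w_j=H_j-H_{j+1}$,
$$\Phi^2\le\int_0^1\min\{1,\Psi^2/y\}\,dy=\Psi^2L.$$
Thus $\ln(1/\Phi^2)\ge L-1-\ln L\ge L/2-1$. Together with $\Psi\le\Phi$, this gives $L\asymp\ln(e/\Phi)$.

For $k\ge K+1$, the value $\Psi_k^2=H_k(N)$ decreases in $k$. Also $\Psi_1\ge\Psi_0/2$, because $H_1(N)\ge1/2$. So some $k\in\{1,\dots,K+1\}$ has $\Psi_k\ge\Psi/2$. For this $k$ we have $H_k(N)\ge\Psi^2/4$, and (10) gives $1+k^2/N\lesssim L$. The left side of (18) is therefore $\gtrsim\Psi/\sqrt L\ge\Phi/L$. ∎

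### B. Two Nearly Indistinguishable Laws

**Lemma 4.** Let $K\le3N/4$, $1\le k\le K+1$ and $s=1+k^2/N$. For every $\kappa>0$ below a universal constant, there are laws $\mu_\pm$ on $\{0,\dots,N\}$ with the following properties, where $\nu_\pm=P_K\mu_\pm$.

1. $\mu_-(0)=0$ and $\varepsilon:=\mu_+(0)\ge e^{-3}\kappa\Psi_k/\sqrt s$.
2. $(P_R\mu_+)(0)\ge(P_R\mu_-)(0)$ for all $0\le R\le N$.
3. $\nu_-(0)\ge1/16$ and $\chi^2(\nu_+\|\nu_-)\lesssim\kappa^2/M$. If $k=K+1$, then $\nu_+=\nu_-$.

*Proof:* Fix a nondecreasing $C^2$ function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\lambda_j=j(j+1)$, put
$$\varphi_j=\beta\Big(\frac{\lambda_j-\lambda_{k-1}}N\Big),\qquad\Delta_R=\Delta_R^\varphi.$$
Let $k'\ge k$ be the least integer with $\lambda_{k'}\ge\lambda_{k-1}+N$. Then $\varphi_j=0$ for $j<k$, $\varphi_j=1$ for $j\ge k'$, and $(k'-1)^2\le k^2+N$. The total mass of $\Delta_N$ is $\varphi_0=0$.

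*Step 1: Mass at zero.* We have $\Delta_N(0)\ge H_{k'}(N)=H_k(N)\prod_{l=k}^{k'-1}(1-y_l)$, where $y_l=\frac{2l+1}{N+l+1}$. By minimality of $k'$,
$$\sum_{l=k}^{k'-1}2l=\lambda_{k'-1}-\lambda_{k-1}<N.$$
Hence each $y_l\le2/3$, and $\sum_ly_l\le3/2$. Using $1-y\ge e^{-2y}$ on $[0,2/3]$,
$$\Delta_N(0)\ge e^{-3}H_k(N).\tag{19}$$

*Step 2: Localization.* We claim that, for $R\in\{K,N\}$,
$$\sum_{x=0}^R(x+s)^2\Delta_R(x)^2\lesssim s^2H_k(R).\tag{20}$$
If $k>R$, then $\Delta_R=0$, so assume $k\le R$. By (7), $\|\Delta_R\|_2^2\le H_k(R)$. By (8) and the first identity in (9), $x\Delta_R(x)=\Delta_R^\psi(x)$, where
$$\psi_j=A_j^+(\varphi_j-\varphi_{j+1})+A_j^-(\varphi_j-\varphi_{j-1}).$$
It remains to show that $\sum_jw_j(R)\psi_j^2\lesssim s^2H_k(R)$. Only indices $k-1\le j\le\min\{k',R\}$ contribute.

For $j\ge k$, apply Taylor's theorem to $\beta$, using $\lambda_{j+1}-\lambda_j=2(j+1)$ and $\lambda_j-\lambda_{j-1}=2j$. The last two identities in (9) give
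$$|\psi_j|\lesssim\frac{|R-\lambda_j|}N+\frac{R(j+1)^2}{N^2}\lesssim s.$$
These indices contribute $\lesssim s^2H_k(R)$.

For $j=k-1$, note that $\varphi_k=\beta(2k/N)\lesssim k^2/N^2$, since $\beta(0)=\beta'(0)=0$. By (9),
$$w_{k-1}(R)\psi_{k-1}^2=w_k(R)A_k^-A_{k-1}^+\varphi_k^2\lesssim w_k(R)\,\frac{k^4}{N^2}\le s^2H_k(R).$$
This proves (20). Since $\sum_{x\ge0}(x+s)^{-2}\le2/s$, Cauchy–Schwarz also gives
$$\|\Delta_N\|_1^2\lesssim sH_k(N).\tag{21}$$

*Step 3: A base law.* Put $\sigma=s/(K+2)$. Draw $\Theta\in[0,1]$ with density $(1+\sigma)\sigma/(\sigma+y)^2$, and then $J_0\sim\mathrm{Bin}(N,\Theta)$. Its subsample of size $K$ is $I_0\sim\mathrm{Bin}(K,\Theta)$. Jensen's inequality for the $\mathrm{Beta}(x+1,K-x+1)$ law gives
$$\Pr[I_0=x]\ge\frac1{K+1}\cdot\frac\sigma{\big(\sigma+\frac{x+1}{K+2}\big)^2}\ge\frac s{(s+x+1)^2}.$$
Let $\mu_0$ be the equal mixture of the law of $\max\{J_0,1\}$ and the point mass at $1$. Then $\mu_0(0)=0$ and $(P_K\mu_0)(0)\ge\frac12(1-K/N)\ge\frac18$. The event $J_0=0$ contributes only to $I_0=0$. Therefore
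$$(P_K\mu_0)(x)\gtrsim\frac s{(x+s)^2},\qquad0\le x\le K.\tag{22}$$

*Step 4: The pair.* Let $\tau=\kappa/\sqrt{s(H_k(N)+MH_k(K))}$. By (21), $\tau\|\Delta_N\|_1\le1$ for small $\kappa$. Define
$$\mu_\pm=\big(1-\tfrac\tau2\|\Delta_N\|_1\big)\mu_0+\tau\max\{\pm\Delta_N,0\}.$$
These are probability laws with $\mu_\pm\ge\mu_0/2$ and $\mu_+-\mu_-=\tau\Delta_N$.

Property 1 follows from (19). By Lemma 1, $P_R\mu_+-P_R\mu_-=\tau\Delta_R$. Since $\Delta_R(0)=\sum_j\varphi_jw_j(R)\ge0$, property 2 holds. Finally, $\nu_-(0)\ge1/16$, and (20) and (22) give
$$\chi^2(\nu_+\|\nu_-)=\tau^2\sum_x\frac{\Delta_K(x)^2}{\nu_-(x)}\lesssim\tau^2sH_k(K)\le\frac{\kappa^2}M.$$
The divergence is zero when $k=K+1$. ∎

### C. Overall Bound

We use two pairs of laws.

- *Pair I* is given by Lemma 4, with $k$ from Lemma 3.
- *Pair II* is $\mu_-=\delta_1$ and $\mu_+=(1-\varepsilon)\delta_1+\varepsilon\delta_0$, with $\varepsilon=\kappa/\sqrt M$.

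For Pair II, $\nu_-(0)\ge1/4$ and $\chi^2(\nu_+\|\nu_-)=\varepsilon^2K/(N-K)\le3\kappa^2/M$. Thus both pairs have $\mu_-(0)=0$ and satisfy the two bounds in property 3.

*Step 1: The data.* Rescale so that $B=1$. Take constant inputs, labels in $[0,1]$, the score $S_t(X_t,y)=y$, the miscoverage loss, and $d_t=d_{\max}$. Independently for each block $b$, draw two independent variables:

- a level $V_b$, which is uniform on $(0,1]$ with probability $2\alpha$ and is $0$ otherwise;
- a pattern $z^b\in\{0,1\}^N$, which is uniform given its number of ones $J\sim\mu_\pm$.

In every episode of block $b$, the last $N$ rounds have labels $V_bz^b_1,\dots,V_bz^b_N$. Call these rounds *informative*. All other labels are $0$. The worst-case gap is at least its average $\mathrm{RiskGap}_\pm$ under either law.

*Step 2: What the policy can observe.* The informative rounds of a block are consecutive, end the block, and number at most $d_{\max}+1$. None of their feedback arrives before the last prediction and admission of the block. Those that ever deliver feedback are all tracked at that moment, so they involve at most $K$ coordinates of $z^b$.

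Extend the coordinates tracked at that moment to a set of exactly $K$ coordinates by a fixed rule. Let the *message* of block $b$ consist of $V_b$ and these coordinates of $V_bz^b$. All decisions in block $b$ are functions of the policy's random seed and of earlier messages. In particular, they are independent of $(V_b,z^b)$.

Let $\mathbb P_\pm$ be the law of the *record*, which consists of the seed and all messages. By exchangeability of the coordinates, the messages are i.i.d. and independent of the seed. Therefore
$$\chi^2(\mathbb P_+\|\mathbb P_-)=\big(1+2\alpha\chi^2(\nu_+\|\nu_-)\big)^m-1\le128^{-2},\tag{23}$$
once $\kappa$ is fixed to a sufficiently small universal constant.

*Step 3: Consequence of low regret.* Under the minus law, $z^b\ne0$, so $\Lambda_i(u)=\mathbf 1\{V_b>u\}$. The function $\bar\rho(r)=\mathbb E_-\rho_i(r)$ is convex and satisfies $\bar\rho(r)-\bar\rho(\frac12)=\alpha(r-\frac12)^2$ on $[0,1]$. This difference is nonnegative everywhere, and it is at least $\alpha/16$ outside $[0,\frac34]$.

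Call an episode *good* if all its thresholds lie in $[0,\frac34]$. The thresholds are independent of $V_b$, so $\mathbb E_-\max_t\rho_i(r_t)\ge\mathbb E_-\max_t\bar\rho(r_t)$. The assumption $\mathrm{Reg}\le\alpha/32$, applied with $u=1/2$, shows that the expected fraction of good episodes is at least $1/2$.

Let $U$ be the fraction of episodes that are good and whose block has $V_b>3/4$ and all $K$ revealed coordinates zero. It is a function of the record, and
$$\mathbb E_-U\ge\frac12\cdot\frac\alpha2\cdot\frac1{16}=\frac\alpha{64},\qquad\mathbb E_-U^2\le\frac{\alpha^2}4+\frac\alpha{2m}\le\alpha^2.$$
By Cauchy–Schwarz and (23),
$$\int U\,d(\mathbb P_+\wedge\mathbb P_-)\ge\mathbb E_-U-\sqrt{\mathbb E_-U^2\cdot\chi^2(\mathbb P_+\|\mathbb P_-)}\ge\frac\alpha{128}.\tag{24}$$

*Step 4: Separation of the risks.* For each pair, we construct functions $\Gamma_\pm$ of the record and a number $\zeta\ge0$ such that
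$$\Gamma_--\Gamma_+\ge\varepsilon U,\qquad\mathbb E_\pm|\Gamma_\pm-\alpha|\le\mathrm{RiskGap}_\pm+\zeta.\tag{25}$$
The triangle inequality and (24) then give
$$\max_\pm\mathrm{RiskGap}_\pm\ge\frac{\alpha\varepsilon}{256}-\zeta.\tag{26}$$

For Pair I, let $\pi_i^\pm$ be the probability that episode $i$ fails, given the seed, the data of earlier blocks, and $V_b$. It equals $1$ if some threshold of the episode is negative. Otherwise it equals $1-(P_R\mu_\pm)(0)$, where $R$ counts the informative rounds of the episode with $r_t<V_b$. Let $\Gamma_\pm$ be the average of the $\pi_i^\pm$.

Property 2 gives $\pi_i^-\ge\pi_i^+$. For episodes counted by $U$ we have $R=N$, so the difference is $\varepsilon$. The block averages of $\Lambda_i-\pi_i^\pm$ are martingale differences. They are bounded by one and vanish when $V_b=0$. Thus (25) holds with $\zeta=\sqrt{2\alpha/m}=\alpha\sqrt{2/M}$.

For Pair II, let $\Gamma_\pm$ be the conditional expectation of the average episode loss given the whole record. Jensen's inequality gives the second part of (25) with $\zeta=0$.

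If $V_b=0$ or a one is revealed, the losses of block $b$ are determined by the record and agree under both laws. Otherwise, the plus posterior of $z^b$ is a mixture of the minus posterior and the zero pattern. The zero pattern has weight $\varepsilon/\nu_+(0)\ge\varepsilon$. Replacing a pattern by zero never increases a loss, and it changes the loss from $1$ to $0$ in every episode counted by $U$. This gives the first part of (25).

Let $G^\star$ be the worst-case gap of the policy divided by $\alpha$. By (26), Pair II gives $G^\star\gtrsim M^{-1/2}$. By (26) and (18), Pair I gives $G^\star+\sqrt{2/M}\gtrsim\Phi/\ln(e/\Phi)$. Together these prove part (b). A policy that violates the regret condition has $\mathrm{Reg}>\alpha/32$ on some sequence, so (16) follows as well. ∎

*The floor under the criterion of [1].* Use Lemma 4 with $k=K+1$ as Pair I. Then $\mathbb P_+=\mathbb P_-$, and the expected average losses $\mathbb E\Gamma_\pm$ differ by at least $\alpha\varepsilon/64$. For every horizon, one of them therefore differs from $\alpha$ by $\gtrsim\alpha\sqrt{H_{K+1}(N)/(1+K^2/N)}$.

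## Appendix D: Proof of Corollary 1

Put $D(k)=a_K(k)-a_N(k)$ and
$$F(k)=a_N(k)+(\ln M-D(k))_+,\qquad F^\star=\min_{0\le k\le N}F(k).$$
Since $\Psi_k^{-2}=e^{a_N(k)}(1+Me^{-D(k)})$, we have $F^\star\le\ln\Psi^{-2}\le F^\star+\ln2$. By Lemma 3,
$$1+\ln(1/\Phi)\asymp1+F^\star,\qquad\ln\Phi^{-2}=F^\star+O(\ln(2+F^\star)).\tag{27}$$

**(a)** Let $v=\min\{K,\ln M\}$. If $k^2\le Kv/4$, then $k\le K/2$, and $\operatorname{artanh}y\le2y$ on $[0,\frac12]$ gives $D(k)\le2k^2/K\le v/2$. In this case $F(k)\ge v/2$. Otherwise, (10) gives $F(k)\ge Kv/(6N)$. Hence $F^\star\ge Kv/(6N)$.

Conversely, the derivative of $\operatorname{artanh}$ is at least one, so
$$D(k)\ge2k^2\Big(\frac1{2K+1}-\frac1{2N+1}\Big)\ge\frac{k^2}{9K}.$$
At $k=\min\{K+1,\lceil3\sqrt{K\ln M}\rceil\}$, the positive part in $F$ vanishes. All arguments of $\operatorname{artanh}$ in $a_N(k)$ are at most $4/5$, so $F^\star\lesssim k^2/N\lesssim(1+Kv)/N$. Now apply (27) and (16).

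**(b)** Let $k_0^2=\ln M/(1/K-1/N)$ and $\gamma'=K/(N-K)$. The hypotheses give $k_0\to\infty$ and $k_0=o(K)$. Uniformly for $k\le2k_0$, with $y=k^2/k_0^2$, (10) gives
$$a_N(k)=(1+o(1))\,\gamma'y\ln M,\qquad D(k)=(1+o(1))\,y\ln M.$$
For $k>2k_0$, (10) gives $F(k)\ge\gamma'\ln M$. The minimum of $\gamma'y+(1-y)_+$ over $y\ge0$ is $\min\{1,\gamma'\}=2\gamma$. It follows that $F^\star\ge(1-o(1))\,2\gamma\ln M$.

Taking $k=0$, or $k=\lceil(1+\delta)k_0\rceil$ with $\delta>0$ arbitrarily small, gives the matching upper bound. Since $\gamma\ln M\to\infty$, the claim follows from (27) and (16).

**(c)** Choose $c\in(0,\frac14)$ such that $\operatorname{artanh}y\le(1+\delta)y$ on $[0,2c]$. We have $2K+1\ge(\frac12+\delta)(2N+1)$. For $j\le cN$, therefore,
$$2a_N(j)-a_K(j)\ge\frac{4j^2}{2N+1}-\frac{2(1+\delta)j^2}{2K+1}\ge c'\frac{j^2}N,$$
where $c'>0$ depends only on $\delta$. Using $w_j(R)=H_j(R)\frac{2j+1}{R+j+1}$ and (10),
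$$\Phi^2\le\frac1M\sum_{j\le cN}\frac{2j+1}Ne^{-c'j^2/N}+e^{-2c^2N/3}.$$
This is $O_\delta(1/M)$ when $\ln M\le2c^2N/3$. Theorem 1(b) supplies the matching lower bound.

**(d)** As $M\to\infty$, the terms $j\le K$ of (12) decrease to zero. The remaining terms sum to $H_{K+1}(N)$. For $\sqrt N\ll K\ll N$, (10) gives $a_N(K+1)=(1+o(1))K^2/N\to\infty$. Apply (16). ∎

## Appendix E: Proof of Theorem 2

**(a)** Let $q(z)=\sum_{|A|\le K}q_A\prod_{c\in A}z_c$ attain $E_K(f)$. Here $N=n$, so each class is a single round. In (14), replace the integral by
$$\sum_{A\subseteq\mathcal S_b}\frac{\binom n{|A|}}{\binom K{|A|}}\,q_A\prod_{c\in A}Z_c.$$
Its mean over $\mathcal S_b$ is $q(Z)$, and it is bounded by a constant depending on $f$. When $\theta_b\notin[0,B)$, use the known loss as $\hat\Lambda_b$. Take $\eta=B/\sqrt m$.

The conditional bias of $\hat\Lambda_b$ is now at most $E_K(f)$. In the two decompositions of Appendix B, the bias contributes at most $E_K(f)$ after normalization. The telescoping, martingale and squared-step terms contribute $O_f(m^{-1/2})$.

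**(b)** By linear programming duality, there is $\psi:\{0,1\}^n\to\mathbb R$ orthogonal to all polynomials of degree at most $K$, with $\|\psi\|_1=1$ and $\langle\psi,f\rangle=E_K(f)$. Define two laws on patterns by
$$\mu_-=\max\{\psi,0\}+\tfrac12\delta_{\mathbf 1},\qquad\mu_+=\max\{-\psi,0\}+\tfrac12\delta_{\mathbf 1}.$$
They have the same marginals on every set of $K$ coordinates. The means $f_\pm$ of $f$ satisfy $f_-\ge1/2$ and $f_--f_+=E_K(f)$.

Use the data of Appendix C with $z^b\sim\mu_\pm$ and $\Pr[V_b>0]=2\alpha/f_-\le1$. The records then have the same law under both choices. Also $\mathbb E_-\Lambda_i(u)=2\alpha(1-u)$ on $[0,1]$, as before. Step 3 of the overall bound therefore shows that the expected fraction of good episodes is at least $1/2$.

Given its threshold $r$, an episode's expected losses under the two laws agree if $r<0$. Otherwise they differ by $E_K(f)\Pr[V_b>r]\ge0$, which is at least $\alpha E_K(f)/2$ for a good episode. The expected average losses thus differ by at least $\alpha E_K(f)/4$, so one of them is at distance at least $\alpha E_K(f)/8$ from $\alpha$. ∎
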